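# Feasible Sets that Force Solvability: Sharp Bounds for Complementarity Problems with Partial $P_0$-Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isac and Carbone proved that the complementarity problem of a continuous $P_0$-function on $\mathbf R^n_+$ is solvable if each coordinate axis contains a feasible point. Suppose that the $P_0$ inequality is imposed only on pairs of points differing in at most $k\le n-1$ coordinates. We prove that the least Hausdorff dimension of a compact set, not containing the origin, whose feasibility forces solvability is then $n-k-1$. For smooth functions, the sign condition on the Jacobian determinant can be dropped from the Isac–Carbone theorem. If the sign condition on any one other principal minor is dropped, no finite set of nonzero feasible points suffices. Applications to Lipschitz functions and to vertical linear problems are given.

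**Key words:** Complementarity problem, $P_0$-function, feasible point, exceptional family of elements, principal minor, Hausdorff dimension

## 1. Introduction

Existence theorems for the nonlinear complementarity problem balance an assumption on the function against an assumption on its feasible set. For a function which is merely continuous, it suffices that a bounded hypersurface separating the origin from infinity be feasible. This follows from the work of Eaves, Karamardian and Kojima [3, 10, 11], and from the theory of exceptional families of elements [8, 16]. For a continuous monotone function, Moré [13] showed that one strictly feasible point suffices. His result was later extended to several classes of $P_*$ type [17], but it fails for $P_0$-functions. Isac and Carbone [9, Theorem 12] found a substitute: for a continuous $P_0$-function, $n$ feasible points suffice if there is one on each coordinate axis.

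Other results on $P_0$-functions use global assumptions, such as a nonempty bounded solution set [4, 5]. The validation method of [1] uses enclosures over a whole box. Matrices whose principal minors have a prescribed sign only up to some order occur in the linear theory [12, 15]. We know of no earlier result that determines how large a feasible set must be in order to force solvability for such classes of nonlinear functions.

In this paper we impose the $P_0$ inequality only on the coordinate flats indexed by a given hereditary family of subsets of $\{1,\dots,n\}$. A compact set is called a *test* if its feasibility forces solvability for all such continuous functions. For every hereditary family, we characterize the tests lying on the outer boundary of a box (Theorem 5) and find the least dimension of a test avoiding the origin (Theorem 6). For flats of dimension at most $k\le n-1$, the answer is $n-k-1$. Thus the hypersurfaces of the classical theory and the $n$ points of [9] are the two ends of one scale, each step of which is sharp.

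The sufficient conditions come from the comparison argument of [9]. The main work is a construction of smooth unsolvable problems which have the prescribed nonnegative minors and are feasible outside a thin set (Theorem 4). As applications, we find the order of the number of points needed for Lipschitz functions in fixed dimension, and we show that the determinant is the only dispensable principal minor in [9, Theorem 12]. We also observe that the linear result [9, Theorem 13] needs no assumption on minors at all.

## 2. Preliminaries

Let $N=\{1,\dots,n\}$. Inequalities between vectors, the minimum $x\wedge y$ and the positive part $x^+$ are taken componentwise; $x<y$ means $x_i<y_i$ for all $i$. We write $\|\cdot\|$ for the maximum norm, $e_j$ for the unit vectors, $\mathbf 1_B$ for the indicator vector of $B\subseteq N$, and $\mathbf 1=\mathbf 1_N$. The Euclidean Hausdorff measure $\mathcal H^d$ is normalized to agree with Lebesgue measure on $\mathbf R^d$, and $\mathcal H^0$ is counting measure.

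For $f:\mathbf R^n_+\to\mathbf R^n$ we consider the problem

$$NCP(f):\quad\text{find } x\ge0 \text{ such that } f(x)\ge 0 \text{ and } \langle x,f(x)\rangle=0 .$$

A point $u\ge0$ is *feasible* if $f(u)\ge0$. Put $\Delta(x,y)=\{i\mid x_i\ne y_i\}$. Throughout, $\mathcal B$ is a *hereditary* family of subsets of $N$: it contains $\emptyset$ and all subsets of its members.

DEFINITION 1. A function $f:\mathbf R^n_+\to\mathbf R^n$ is a *$P_0(\mathcal B)$-function* if, whenever $x\neq y$ and $\Delta(x,y)\in\mathcal B$,

$$(x_i-y_i)(f_i(x)-f_i(y))\ge0\quad\text{for some } i\in\Delta(x,y). \tag{1}$$

If $\mathcal B=\mathcal B_k:=\{B\mid |B|\le k\}$, we call $f$ a *$P_0$-function of order $k$*.

Order $0$ is no restriction. Order $1$ means that each $f_i$ is nondecreasing in $x_i$. Order $n$ gives the $P_0$-functions of [14]. Two classical results will be used.

THEOREM (Moré–Rheinboldt [14]; see also [5]). *A continuously differentiable mapping $F:\mathbf R^p\to\mathbf R^p$ satisfies* (1) *for all $x\ne y$ if and only if all principal minors of $F'(x)$ are nonnegative for all $x$.*

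Apply this to the mappings $x_B\mapsto f_B(x)$, with the other coordinates fixed. It follows that a continuously differentiable $f:\mathbf R^n\to\mathbf R^n$ is a $P_0(\mathcal B)$-function if $\det f'(x)_{BB}\ge0$ for all $x$ and all nonempty $B\in\mathcal B$.

THEOREM (Leray–Schauder alternative [6]). *Let $\Omega$ be a bounded, relatively open subset of $\mathbf R^n_+$ containing $0$, and let $F:\bar\Omega\to\mathbf R^n_+$ be continuous. Then either $F$ has a fixed point, or $x=tF(x)$ for some $t\in(0,1)$ and some $x$ in the relative boundary of $\Omega$.*

DEFINITION 2. A compact set $S\subset\mathbf R^n_+$ is a *$\mathcal B$-test* if $NCP(f)$ has a solution for every continuous $P_0(\mathcal B)$-function $f$ with $f\ge0$ on $S$.

Every compact subset of $\mathbf R^n_+$ containing $0$ is a test, since a feasible origin is a solution. Theorem 12 of [9] says that $\{a_1e_1,\dots,a_ne_n\}$ is a $\mathcal B_n$-test for all $a>0$.

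DEFINITION 3. A point $u\ge 0$ *covers* $x$ if $u\le x$ and $\Delta(u,x)\in\mathcal B$. We denote by $\hat S$ the set of points covered by some point of $S$. An *escape path* is a continuous mapping $\gamma:[0,\infty)\to\mathbf R^n_+$ with unbounded range and $\gamma(0)=0$. It is *monotone* if all its components are nondecreasing. The set $S$ *blocks* $\gamma$ if $\gamma$ meets $\hat S$.

If $S$ is compact, then $\hat S$ is closed, because it is the sum of $S$ and a finite union of faces of $\mathbf R^n_+$. For $\mathcal B_k$, covering is a continuous version of the relation that defines asymmetric covering codes of radius $k$ [2].

## 3. Main results

We begin with the sufficient condition. Its proof adapts that of [9, Theorem 12].

THEOREM 1. *A compact set $S\subset\mathbf R^n_+$ which blocks every escape path is a $\mathcal B$-test.*

*Proof.* We may assume $0\notin S$, so that $0\notin\hat S$. Let $\Omega$ be the component of $0$ in $\mathbf R^n_+\setminus\hat S$. It is relatively open and path connected, and its relative boundary lies in $\hat S$. It is bounded, since otherwise a concatenation of paths in $\Omega$ would be an unblocked escape path.

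Suppose that $f$ is a continuous $P_0(\mathcal B)$-function, $f\ge0$ on $S$, and $NCP(f)$ has no solution. Then $x\mapsto(x-f(x))^+$ has no fixed point. By the Leray–Schauder alternative, $x=t(x-f(x))^+$ for some $x\in\hat S$ and $t\in(0,1)$. Hence

$$f_i(x)=-(1/t-1)x_i<0\quad\text{whenever } x_i>0 .$$

As $x\ne0$, the point $x$ is not feasible. Let $u\in S$ cover $x$; then $u\ne x$. For every $i\in\Delta(u,x)$ we have $x_i>u_i\ge0$, and so $f_i(x)<0\le f_i(u)$. This contradicts (1). □

For a converse we need unsolvable problems with few infeasible points. For arbitrary continuous functions one can change a constant function inside a thin tube around a path, an idea familiar from [7]. For $P_0(\mathcal B)$-functions this is not enough: if $f(x)<0$, then every point which covers $x$ is infeasible as well. We shall construct a function which is infeasible only near the points that cover a segment of the diagonal.

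Let $\mathcal A$ consist of $N$ and all subsets of $N$ which are not in $\mathcal B$. For $z\in\mathbf R^n$, write $\max z=\max_i z_i$ and put

$$m(z)=\min\Big\{1,\ \min_{A\in\mathcal A}\max_{i\in A}z_i\Big\},\qquad w(z)=\max z-m(z)\ge0 .$$

Both $\max z$ and $m(z)$ are nondecreasing in each coordinate and 1-Lipschitz. Moreover,

$$\{i\mid z_i<m(z)\}\in\mathcal B, \tag{2}$$

since otherwise this set would belong to $\mathcal A$, giving $m(z)<m(z)$. Fix $\varepsilon>0$ and define

$$\beta(z)=(\varepsilon-w(z))^+,\qquad \lambda(z)=\min_{\emptyset\ne D\subseteq N}\frac{\beta(z)+\sum_{i\in D}z_i}{|D|}. \tag{3}$$

This is the usual water-filling level, reached when a volume $\beta(z)$ is poured over columns of heights $z_i$. The function $\beta$ is 2-Lipschitz, and $\lambda$ is 3-Lipschitz.

LEMMA 2. *Let $B\in\mathcal B\cup\{N\}$ be nonempty. If $s>0$ and $z_i+s\le\lambda(z)$ for all $i\in B$, then*

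$$\lambda(z+s\mathbf 1_B)\le\lambda(z)+s .$$

*Proof.* Put $z'=z+s\mathbf 1_B$ and $C=\{i\mid z_i<\lambda(z)\}$, so that $B\subseteq C$. By (3), $\sum_{i\in D}(\lambda(z)-z_i)\le\beta(z)$ for all nonempty $D$, with equality for some $D$. The left side is largest for $D=C$, so equality holds for $C$. Taking $D=C$ in the formula for $\lambda(z')$, we obtain

$$\lambda(z')\le\lambda(z)+\frac{\beta(z')-\beta(z)+s|B|}{|C|}.$$

It therefore suffices to prove

$$\beta(z')-\beta(z)\le s(|C|-|B|). \tag{4}$$

We always have $\max z'\ge\max z$ and $m(z')\le m(z)+s$. There are three cases.

(A) $B\ne C$. Since $w(z')\ge w(z)-s$, the left side of (4) is at most $s$.

(B) $B=C=N$. Here $\max z'=\max z+s$. Hence $w(z')\ge w(z)$ and $\beta(z')\le\beta(z)$.

(C) $B=C\ne N$. Here $B\in\mathcal B$, so no member of $\mathcal A$ is contained in $B$. Each $A\in\mathcal A$ thus contains an index $l\notin C$, and $z_l\ge\lambda(z)\ge z'_i$ for all $i\in B$. It follows that $m(z')=m(z)$. Again $w(z')\ge w(z)$ and $\beta(z')\le\beta(z)$. □

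PROPOSITION 3. *For every $\varepsilon>0$ there is a $C^\infty$ mapping $G:\mathbf R^n\to[-1,1]^n$ such that:*

(a) *$\det G'(z)_{BB}\ge0$ for all $z$ and all nonempty $B\in\mathcal B\cup\{N\}$;*

(b) *$G(z)=\mathbf 1$ whenever $w(z)\ge\varepsilon$;*

(c) *every solution $z$ of $NCP(G)$ satisfies $z>\mathbf 1$;*

(d) *$G$ is Lipschitz with constant $36n/\varepsilon$.*

*Proof.* Put $\delta=\varepsilon/(3n)$ and $r=\delta/8$. Let $\Lambda$ be the convolution of $\lambda$ with a smooth probability density supported in $\{\|y\|\le r\}$. Then $\Lambda$ is smooth and 3-Lipschitz, and $|\Lambda-\lambda|\le3r<\delta$. Choose a smooth nondecreasing function $\sigma$ with exactly one zero such that

$$\sigma=-1\text{ on }(-\infty,-2\delta],\qquad\sigma=1\text{ on }[-\delta,\infty),\qquad\sigma'\le3/\delta .$$

Define

$$G_i(z)=\sigma(z_i-\Lambda(z)),\qquad i\in N .$$

The Lipschitz constant of $G$ is at most $12/\delta$, which gives (d). If $w(z)\ge\varepsilon$, then $\beta(z)=0$ and $\lambda(z)=\min_iz_i$. Thus $z_i-\Lambda(z)>-\delta$ for all $i$, which gives (b).

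The matrix $G'(z)_{BB}$ is a diagonal matrix times a rank-one perturbation of the identity. Hence

$$\det G'(z)_{BB}=\Big(1-\sum_{i\in B}\partial_i\Lambda(z)\Big)\prod_{i\in B}\sigma'(z_i-\Lambda(z)). \tag{5}$$

To prove (a) we may assume that the product over $i\in B$ is positive. Then $\Lambda(z)>z_i+8r$ for all $i\in B$. For $\|y-z\|\le r$ and $i\in B$ it follows that

$$\lambda(y)\ge\Lambda(z)-6r>z_i+2r\ge y_i+r .$$

By Lemma 2, $\lambda(y+s\mathbf 1_B)\le\lambda(y)+s$ for all such $y$ and $0<s\le r$. Averaging over $y$ gives $\Lambda(z+s\mathbf 1_B)\le\Lambda(z)+s$. So the first factor in (5) is nonnegative, and (a) holds.

Finally, let $z$ solve $NCP(G)$. If $z_i>z_l$ for some $i,l$, then $z_i>0$ and $G_i(z)=0$. Since $\sigma$ is nondecreasing with a single zero, $G_l(z)<0$, which is impossible. Hence $z=t\mathbf 1$. If $t\le1$, then $w(z)=0$ and $\lambda(z)=t+3\delta$. Thus $t-\Lambda(z)<-2\delta$ and $G(z)=-\mathbf 1$, which is also impossible. This proves (c). □

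THEOREM 4. *Suppose that a compact set $S\subset\mathbf R^n_+$ fails to block some monotone escape path. Then there is a $C^\infty$ mapping $f:\mathbf R^n\to[-1,1]^n$ such that:*

(i) *$\det f'(x)_{BB}\ge0$ for all $x$ and all nonempty $B\in\mathcal B\cup\{N\}$;*

(ii) *$f=\mathbf 1$ in a neighbourhood of $S$;*

(iii) *$NCP(f)$ has no solution.*

*In particular, every $\mathcal B$-test blocks every monotone escape path.*

*Proof.* Let $\gamma$ be the unblocked path, and let $S\subseteq[0,R]^n$ with $R>0$. After rescaling the parameter, $\gamma_j(1)>R$ for some $j$. The compact set $\gamma([0,1])$ is disjoint from the closed set $\hat S$.

The Bernstein polynomials of $\gamma$ on $[0,1]$ have nondecreasing components, have the same endpoints as $\gamma$, and converge to it uniformly. Adding a small positive multiple of $t\mathbf 1$ to one of sufficiently high degree, we obtain a smooth path $c$ such that

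$$c(0)=0,\qquad c_j(1)>R,\qquad c_i'>0\text{ on }[0,1]\ \ (i\in N),\qquad c([0,1])\cap\hat S=\emptyset .$$

Extend each $c_i$ to an increasing smooth diffeomorphism of $\mathbf R$, and put $h_i=c_i^{-1}$ for $i\ne j$. Since $c_j^{-1}(R)<1$, there is a smooth nondecreasing $h_j:\mathbf R\to(-\infty,1]$ equal to $c_j^{-1}$ on $(-\infty,R]$. Write $h(x)=(h_i(x_i))_{i\in N}$.

Let $u\in S$ and $z=h(u)$, so that $z\ge0$ and $u_i=c_i(z_i)$ for all $i$. If $w(z)=0$, then $t=\max z=m(z)$ lies in $[0,1]$. We then have $u\le c(t)$, and $\Delta(u,c(t))=\{i\mid z_i<t\}\in\mathcal B$ by (2). This contradicts $c(t)\notin\hat S$. By compactness, there is therefore $\varepsilon>0$ with $w\circ h>\varepsilon$ on $S$.

Take $G$ from Proposition 3 and put $f=G\circ h$. Property (ii) follows from (b). Property (i) follows from (a), since

$$\det f'(x)_{BB}=\det G'(h(x))_{BB}\prod_{i\in B}h_i'(x_i).$$

If $x$ solved $NCP(f)$, then $h(x)$ would solve $NCP(G)$, because $h(x)\ge0$ and $h_i(0)=0$ for all $i$. As $h_j\le1$, this is excluded by (c). □

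REMARK. The minors indexed by $\mathcal B$ can be made strictly positive. Add $\frac12\arctan z_i$ to $G_i$ and choose $h_j$ with $h_j'>0$. This adds a positive diagonal matrix to $G'$, so these minors become positive because $\mathcal B$ is hereditary. The proof of (c) still applies. The resulting problem is unsolvable and satisfies $f\ge\mathbf 1$ on $S$. Strict inequalities for the minors therefore give no new tests.

Theorem 1 involves all escape paths and Theorem 4 only the monotone ones, so together they do not characterize arbitrary compact tests. The next result shows that this gap does not affect the least size of a test. For $a>0$ let

$$\Gamma_a=\{x\mid 0\le x\le a\text{ and }x_j=a_j\text{ for some }j\}.$$

THEOREM 5. *Let $S\subset\mathbf R^n_+$ be compact and let $a>0$.*

(i) *If $S\subseteq\Gamma_a$, then $S$ is a $\mathcal B$-test if and only if $\Gamma_a\subseteq\hat S$.*

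(ii) *Suppose that $S$ contains no point $u<a$ and blocks every monotone escape path. Then $S\wedge a=\{u\wedge a\mid u\in S\}$ lies in $\Gamma_a$, covers every point of $\Gamma_a$, and is a $\mathcal B$-test.*

*Proof.* Every escape path meets $\Gamma_a$. By Theorem 1, a compact set covering all points of $\Gamma_a$ is a test.

Let $S$ be as in (ii). Clearly $S\wedge a\subseteq\Gamma_a$. Take $x\in\Gamma_a$ with $x_j=a_j$ and $x_i<a_i$ for all $i\ne j$. The segment from $0$ to $x$, followed by the ray $x+\mathbf R_+e_j$, is a monotone escape path. So some $u\in S$ covers a point $y$ on it. Since $u_i\le x_i<a_i$ for $i\ne j$, we must have $u_j\ge a_j$. Thus $y$ lies on the ray, $u\wedge a\le x$, and $\Delta(u\wedge a,x)\subseteq\Delta(u,y)$. Hence $u\wedge a$ covers $x$.

Such points $x$ are dense in $\Gamma_a$, and the set covered by $S\wedge a$ is closed. This proves (ii). The necessity in (i) follows from (ii) and Theorem 4, since in that case $S\wedge a=S$. □

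For each $j$ choose a largest set $B_j\in\mathcal B$ with $j\notin B_j$, and put

$$d_j=n-1-|B_j|,\qquad d(\mathcal B)=\max_{j\in N}d_j .$$

THEOREM 6. *The least Hausdorff dimension of a $\mathcal B$-test not containing $0$ is $d(\mathcal B)$. More precisely:*

(i) *For every $a>0$, the union of the $n$ boxes*

$$S_j=\{u\mid 0\le u\le a,\ u_j=a_j,\ u_i=0\text{ for }i\in B_j\},\qquad\dim S_j=d_j,$$

*is a $\mathcal B$-test.*

(ii) *Let $S\subset\mathbf R^n_+$ be a compact set which blocks every monotone escape path, and suppose that $\|u\|\ge\rho>0$ on $S$. For $j\in N$ and $0<r<\rho$, put $T_j(r)=\{u\in S\mid u_i\le r\text{ for all }i\ne j\}$. Then*

$$\mathcal H^{d_j}(T_j(r))\ge\binom{n-1}{d_j}^{-1}r^{d_j}. \tag{6}$$

*Proof.* (i) If $x\in\Gamma_a$ and $x_j=a_j$, setting the coordinates in $B_j$ to zero gives a point of $S_j$ which covers $x$. Apply Theorem 5(i).

(ii) Let $a=\rho\mathbf 1$ and $y\in[0,r]^{N\setminus\{j\}}$. Complete $y$ to a point of $\Gamma_a$ with $j$-th coordinate $\rho$. By Theorem 5(ii), this point is covered by $u\wedge a$ for some $u\in S$. As $r<\rho$, we have $u_i\le y_i$ for $i\ne j$, so $u\in T_j(r)$.

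The indices $i\ne j$ with $u_i\ne y_i$ form a member of $\mathcal B$, so there are at most $|B_j|$ of them. Writing $\pi_I$ for the projection onto the coordinates in $I$, we conclude that

$$[0,r]^{N\setminus\{j\}}=\bigcup_{I\subseteq N\setminus\{j\},\ |I|=d_j}\big\{y\in[0,r]^{N\setminus\{j\}}\mid y_I\in\pi_I(T_j(r))\big\}. \tag{7}$$

Projections do not increase Hausdorff measure. Hence each set on the right has volume at most $r^{n-1-d_j}\,\mathcal H^{d_j}(T_j(r))$, and (6) follows.

By Theorem 4, part (ii) applies to every test not containing $0$. Together with (i), this proves the first assertion. □

COROLLARY 7. *For $0\le k\le n-1$, the least Hausdorff dimension of a $\mathcal B_k$-test not containing $0$ is $n-k-1$, and every such test has positive $\mathcal H^{n-k-1}$-measure. For $n\ge2$ and $\rho>0$, the least $\mathcal H^1$-measure of a $\mathcal B_{n-2}$-test contained in $\{\|u\|\ge\rho\}$ is exactly $n\rho$.*

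*Proof.* Here $d_j=n-k-1$ for all $j$, which gives the first statement. Let $k=n-2$. One of the sets $\pi_{\{i\}}(T_j(r))$, $i\ne j$, must be all of $[0,r]$; otherwise we could choose each $y_i$ outside the corresponding set, contrary to (7). So $\mathcal H^1(T_j(r))\ge r$. The $n$ sets $T_j(r)$ are disjoint for $r<\rho$, whence $\mathcal H^1(S)\ge n\rho$. The $n$ segments of Theorem 6(i), with $a=\rho\mathbf 1$, attain this value. □

The next corollary joins the sphere of [9, Theorem 7], in the case where that sphere is feasible, to the axis points of [9, Theorem 12].

COROLLARY 8. *Let $\mathcal C$ be a family of nonempty subsets of $N$ and let $\rho>0$. Let $S$ consist of the points $u\ge0$ with Euclidean norm $\rho$ whose support is contained in a member of $\mathcal C$. Then $S$ is a $\mathcal B$-test if and only if every $j\in N$ belongs to some $A\in\mathcal C$ with $N\setminus A\in\mathcal B$.*

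*Proof.* Assume the condition. Along an escape path some coordinate $j$ is unbounded. For the corresponding $A$, the path contains a point $x$ with $\|x_A\|_2=\rho$. Setting the coordinates outside $A$ to zero gives a point of $S$ covering $x$. So Theorem 1 applies.

Suppose that the condition fails for $j$, and take $0<\tau<\rho/\sqrt n$. Consider the segment from $0$ to $\tau\mathbf 1$, followed by the ray in the direction $e_j$. Suppose that a point $u\in S$ supported in $A\in\mathcal C$ covers a point $y$ of this path. Then $y\neq 0$, so $y>0$, and $N\setminus A\subseteq\Delta(u,y)\in\mathcal B$. Hence $j\notin A$ and $\|u\|_2\le\tau\sqrt n<\rho$, a contradiction. By Theorem 4, $S$ is not a test. □

## 4. Application to Lipschitz functions

When $d(\mathcal B)>0$, no finite set of nonzero points is a test. Finite sets do suffice if a Lipschitz constant is known and the points are feasible with some slack. The same number $d(\mathcal B)$ governs their size.

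For $\eta>0$, let $\nu(\eta)$ be the least cardinality of a set $S\subset\{u\in\mathbf R^n_+\mid\|u\|\ge1\}$ with the following property: $NCP(f)$ is solvable for every 1-Lipschitz $P_0(\mathcal B)$-function $f$ with $f\ge\eta\mathbf 1$ on $S$.

THEOREM 9. *With $d=d(\mathcal B)$, we have*

$$\binom{n-1}{d}^{-1}(288\,n\eta)^{-d}\ \le\ \nu(\eta)\ \le\ n\Big\lceil\frac1{2\eta}\Big\rceil^{d}.$$

*In particular, for fixed $n$ and order $k\le n-1$, $\nu(\eta)=\Theta(\eta^{-(n-k-1)})$ as $\eta\to0$.*

*Proof.* Take the boxes $S_j$ of Theorem 6 with $a=\mathbf 1$. Divide $S_j$ into $\lceil1/(2\eta)\rceil^{d_j}$ equal cubes, and let $S$ be the set of all their centres. Every point of $\bigcup_jS_j$ is within distance $\eta$ of $S$. So this union is feasible for every $f$ under consideration, and the upper bound follows.

Conversely, let a finite set $S$ have the stated property. Fix $j$ with $d_j=d$, put $\varepsilon=72n\eta$, and take $G$ from Proposition 3. For $p\in[\frac12,1]^n$ with $p_j=1$, define

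$$h_i(x_i)=\min\{x_i,1\}/p_i,\qquad f=\eta\,G\circ h .$$

By (d), $f$ is 1-Lipschitz. It is also a $P_0(\mathcal B)$-function. Indeed, if $h(x)=h(y)$, then (1) is trivial. Otherwise $\emptyset\ne\Delta(h(x),h(y))\subseteq\Delta(x,y)$, and an index which satisfies (1) for $G$ does so for $f$, because the $h_i$ are nondecreasing. Since $h_j\le1$, the problem $NCP(f)$ has no solution, as in Theorem 4.

By (b), there must be $u\in S$ such that $z=h(u)$ satisfies $w(z)<\varepsilon$. We have $\max z\ge1\ge m(z)$, and therefore

$$1-\varepsilon<m(z)\le\max z<1+\varepsilon .$$

By (2), at least $d$ indices $i\ne j$ satisfy $z_i\ge m(z)$. For each of them $|z_i-1|<\varepsilon$, and so

$$|\min\{u_i,1\}-p_i|<\varepsilon. \tag{8}$$

Now choose the $p_i$, $i\ne j$, independently and uniformly in $[\frac12,1]$. For a given $u$ and a given set of $d$ indices, (8) holds on that set with probability at most $(4\varepsilon)^d$. One of these events occurs for every $p$. Hence $|S|\binom{n-1}{d}(4\varepsilon)^d\ge1$. □

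## 5. The axis condition for $P_0$-functions

We return to [9, Theorem 12], with $n\ge2$. Its assumption on the function can be weakened by one order, while its assumption on the feasible points is necessary.

THEOREM 10. *For a compact set $S\subset\mathbf R^n_+$ the following are equivalent:*

(i) *$S$ meets every coordinate axis;*

(ii) *$S$ is a $\mathcal B_{n-1}$-test;*

(iii) *$S$ is a $\mathcal B_n$-test.*

*Proof.* Assume (i). Either $0\in S$, or $S$ contains points $a_1e_1,\dots,a_ne_n$ with $a>0$. These points are the boxes of Theorem 6(i) for $\mathcal B_{n-1}$. In both cases (ii) holds. Clearly (ii) implies (iii). If $S$ misses the $j$-th axis, it does not block the path $t\mapsto te_j$, so (iii) fails by Theorem 4. □

Thus, for a continuously differentiable $f:\mathbf R^n\to\mathbf R^n$ with a feasible point on each axis, it is enough that the *proper* principal minors of $f'$ be nonnegative. None of these can be omitted, even if the condition on the determinant is restored and any finite number of nonzero feasible points is allowed.

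THEOREM 11. *Let $E$ be a nonempty proper subset of $N$. Let $S\subset\mathbf R^n_+\setminus\{0\}$ be compact with $\mathcal H^1(S)=0$, for example finite. Then there is a $C^\infty$ mapping $f:\mathbf R^n\to\mathbf R^n$ such that $f>0$ on $S$, the problem $NCP(f)$ has no solution, and*

$$\det f'(x)_{BB}\ge0\quad\text{for all }x\text{ and all nonempty }B\ne E .$$

*Proof.* Choose $j\notin E$ and put $A=E\cup\{j\}$. We first work in $\mathbf R^A$, with the hereditary family $\mathcal B$ of all subsets of $A$ other than $E$ and $A$. Its largest members avoiding $j$ have $|E|-1$ elements, so $d_j=1$.

The set $S'=\{u_A\mid u\in S,\ u_l=0\text{ for }l\notin A\}$ is compact, omits $0$, and has $\mathcal H^1(S')=0$. By Theorem 6(ii), it fails to block some monotone escape path. Theorem 4 gives a smooth $g:\mathbf R^A\to[-1,1]^A$ with $g=\mathbf 1$ on $S'$ and $NCP(g)$ unsolvable. Since Theorem 4(i) includes the full determinant, all principal minors of $g'$ other than the one indexed by $E$ are nonnegative.

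For $K>0$ define

$$f_i(x)=g_i(x_A)+K\sum_{l\notin A}x_l\quad(i\in A),\qquad f_l(x)=1\quad(l\notin A).$$

A principal minor of $f'$ involving an index outside $A$ has a zero row. The other principal minors are those of $g'$. A solution of $NCP(f)$ would vanish outside $A$ and would give a solution of $NCP(g)$, so there is none.

Finally, the points $u\in S$ at which $g(u_A)>0$ fails form a compact set on which $\sum_{l\notin A}u_l>0$. Hence $f>0$ on $S$ for large $K$. □

## 6. Application to the vertical linear complementarity problem

Let $M^1,\dots,M^n$ be matrices with $n$ columns, and let $q^1,\dots,q^n$ be vectors of matching sizes. The generalized, or vertical, linear complementarity problem asks for $x\ge0$ such that

$$M^jx+q^j\ge0,\qquad x_j\prod_i(M^jx+q^j)_i=0\qquad(j\in N).$$

It is equivalent to $NCP(f)$ with $f_j(x)=\min_i(M^jx+q^j)_i$. In [9, Theorem 13], solvability is deduced from feasible axis points when the block matrix is a $P_0$-matrix. In contrast with Theorem 11, a simple convexity argument removes every assumption on minors here.

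PROPOSITION 12. *Let $f:\mathbf R^n_+\to\mathbf R^n$ be continuous with concave components. If each coordinate axis contains a feasible point, then $NCP(f)$ has a solution. In particular,* [9, Theorem 13] *holds for every vertical block matrix.*

*Proof.* We may assume that the feasible points are $a_1e_1,\dots,a_ne_n$ with $a>0$. The feasible set is convex, so it contains the simplex $\{x\ge0\mid\sum_jx_j/a_j=1\}$. Every escape path meets this simplex. Apply Theorem 1 with $\mathcal B=\mathcal B_0$. □

REMARK. All $n$ axes remain necessary, even for ordinary linear problems with a $P_0$-matrix. If a compact set $S\subset\mathbf R^n_+$ misses the $j$-th axis, put $f_j(x)=-1+K\sum_{l\ne j}x_l$ and $f_l(x)=1$ for $l\ne j$. All principal minors vanish, $f>0$ on $S$ for large $K$, and $NCP(f)$ has no solution.
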